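# A Fundamental Lemma for Discrete-Time Q-Learning: When the Rank Conditions of Cooperative Optimal Output Tracking Hold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the rank conditions assumed in off-policy policy iteration and Q-learning hold for controllable discrete-time linear systems with $n$ states, $m$ inputs and exact data. Let $N=(n+m)(n+m+1)/2$. First, a quadratic counterpart of Willems' fundamental lemma is proved. For $m\ge2$, almost every probing sequence of length $N+n(m+1)$ gives the Q-learning regressor full rank for all controllable plants, initial states and initial gains simultaneously. At every shorter length, a nonempty open set of sequences lacks this property. For $m=1$, the threshold lies between $N+2n$ and $N+4n-2$. Then, for a given plant and a leader with nonsingular state matrix, the ranks produced by random probing are found at every data length, and sinusoidal probing is analyzed. Finally, the rank conditions built from the exact leader state are shown to be unsatisfiable if the leader has three or more eigenvalues on the unit circle. Under random probing, the regressions nevertheless determine everything that the tracking algorithms use, provided the leader matrix is nonsingular and the leader trajectory spans its state space.

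## I. Introduction

Data-driven policy iteration (PI) and Q-learning evaluate a policy by writing one scalar Bellman equation per sample. These equations are linear in the unknowns and quadratic in the data. Convergence proofs therefore assume that a matrix of quadratic monomials of the trajectory has full column rank, or is persistently exciting [2]–[4]. Probing noise is added to the input to bring this about.

Li and Dong [1] solve the cooperative optimal output tracking (COOT) problem from an arbitrary initial gain under such assumptions. Their Q-learning algorithm splits one rank condition into two smaller ones, from which they infer that it needs less data. This leaves three questions. Can the conditions be met? After how many samples? Can the probing signal be fixed in advance, when the plant is unknown and the initial gain is arbitrary?

For linear regressors, the last question is answered by the fundamental lemma [5]. An input that is persistently exciting of order $n+1$ gives the state–input data full rank for every controllable plant and initial state. This takes $n+m+nm$ samples, and a converse is proved in [6].

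Less is known for quadratic regressors. Lopez et al. [7] avoid them by pairing different samples, which changes the algorithm and uses the cost matrices. Inputs for certain nonlinear model classes are designed in [8], and for finite-memory Volterra filters in [9]. Tian et al. [10] prove quantitative excitation of quadratic features for a stable stochastic system under Gaussian inputs, with a sample bound containing the eighth power of the history dimension. The zero–one law of [11] shows that either almost every experiment identifies a given analytic system or none does. To the author's knowledge, no counterpart of [5] with a sharp length is available for the Q-learning regressor.

The contributions are as follows.

(i) Such a counterpart is proved for controllable plants (Theorem 1). For $m\ge2$, the length from which almost every probing sequence works for all plants is exactly $N+n(m+1)$. For $m=1$, it is determined to within $2n-2$ samples.

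(ii) For a given controllable follower and a nonsingular leader matrix, each random sample raises every rank in [1] by one until that rank reaches its maximum (Theorem 2). If $n+m\ge3$, the least number of generic sinusoids that works from every initial state is $\lfloor(n+m)/2\rfloor+1$ (Theorem 3).

(iii) With the exact leader state, the conditions of [1] fail for every input when the leader generates, for example, a constant plus a sinusoid (Theorem 4). A satisfiable replacement is given (Theorem 5).

Several ideas are borrowed. Counting the dimension of a set of bad experiments follows Sontag [12]. The Euler tour in Lemma 6 is a multichannel version of bounded-weight de Bruijn sequences [13]. Counting spectral lines goes back to adaptive control [14], and counting zeros of quadratic forms by Gauss sums is classical [20]. The main new ingredients are Lemmas 3–5.

*Notations:* $\mathrm{vecv}(z)$ lists the monomials $z_iz_j$, $i\le j$. The symbol $\otimes$ is the Kronecker product, $|\cdot|$ is the Euclidean norm or the cardinality, and $\sigma$ is the forward shift. A quadratic form and its symmetric bilinear form are denoted by the same letter. "Almost every" refers to Lebesgue measure.

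## II. Problem Formulation and Preliminaries

In [1], each follower learns from its own data, so the agent index is dropped. During data collection,

$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)=-K_0x(t)+\eta(t),\tag{1}$$

and the leader obeys $v(t+1)=Ev(t)$. Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $v\in\mathbb R^{n_v}$ and $n,m\ge1$. The gain $K_0$ need not be stabilizing, and $\eta$ is the probing signal. Put

$$z=\mathrm{col}(x,u),\qquad d=n+m,\qquad N=d(d+1)/2.$$

For $t=0,\dots,T-1$, let $\Gamma_Q$ have the rows $\mathrm{vecv}(z(t))^\top$, and let $\Gamma_R$ have the rows $[(z(t)\otimes v(t))^\top,\ \mathrm{vecv}(v(t))^\top]$. When the distributed observer is exact, conditions (66), (82) and (37) in the source labelling of [1] ask for full column rank of

$$\Gamma_Q,\qquad \Gamma_R,\qquad \Gamma=[\Gamma_Q,\Gamma_R],\tag{2}$$

respectively. The first two belong to its Algorithm 2 and the third to its Algorithm 1. The substitutions $x\mapsto x-Xv$ made there do not change the ranks of $\Gamma_R$ and $\Gamma$.

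**Assumption 1.** The pair $(A,B)$ is controllable.

Stabilizability would not be enough, since an uncontrollable mode that starts at rest stays at rest.

**Definition 1.** A sequence $\eta(0),\dots,\eta(T-1)$ is *universal* for order $n$ if $\operatorname{rank}\Gamma_Q=N$ for every controllable $(A,B)$ of order $n$, every $K_0$ and every $x(0)$.

**Lemma 1** (Brunovský form [15]). Under Assumption 1, there are integers $n_1,\dots,n_m\ge0$ with sum $n$ and an invertible matrix $\Xi$ such that the trajectories of $x(t+1)=Ax(t)+Bu(t)$ are exactly

$$z(t)=\Xi\,\mathrm{col}\big(w_i(t+a):1\le i\le m,\ 0\le a\le n_i\big),\tag{3}$$

where the scalar sequences $w_i$ are arbitrary. The state $x(t)$ is an invertible linear function of the entries with $a<n_i$.

The column in (3) is called the *window* at time $t$. The next lemma shows that the obvious extensions of [5] are false.

**Lemma 2.** There are a controllable scalar plant and an infinite trajectory with $\operatorname{rank}\Gamma_Q<N$ for all $T$, although the vectors $\mathrm{vecv}(u(t),\dots,u(t+L-1))$, $t\ge0$, span the whole space for every $L$. In particular, this input is persistently exciting of every order.

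*Proof.* Take $x(t+1)=2x(t)+u(t)$, $x(0)=1$ and $u(t)=\omega(t)x(t)$, where the sequence $\omega(t)=\pm1$ contains every finite word. Then $x^2-u^2$ vanishes on the data.

Up to positive factors, the input segments of length $L$ are the vectors $(u_0,\dots,u_{L-1})$ generated from $x_0=1$ by all sign words. For uniformly random signs, the $u_l$ are centered, orthogonal and nonzero, hence linearly independent.

Suppose a nonzero quadratic form vanishes on these vectors, and let $u_l$ be its last variable. Flipping $\omega_l$ shows that $u_l$ occurs only in a term $cu_l^2$, with $c\neq0$. Clearly $l\ge1$, and $u_l^2=5x_{l-1}^2+4x_{l-1}u_{l-1}$. Taking the part that is odd in $\omega_{l-1}$ shows that $4cx_{l-1}$ is a linear combination of $u_0,\dots,u_{l-2}$. This is impossible, because $x_{l-1}$ has positive mean. $\square$

The following standard facts are used.

- **(F1)** [16] Projections of semialgebraic sets are semialgebraic, and remain defined over $\mathbb Q$ if the sets are. The points with fibers of a given dimension form a semialgebraic set. If all nonempty fibers have dimension at most (at least) $e$, the set has dimension at most (at least) $e$ plus that of its image. The real points of a complex variety of dimension $e$ have dimension at most $e$.
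- **(F2)** [17] Over an algebraically closed field, dimension is upper semicontinuous in an algebraic family of closed cones. Two closed subvarieties of $\mathbb P^k$ meet if their dimensions sum to at least $k$.
- **(F3)** [18] An algebraic set of dimension $e$ over a finite field has $O(|\mathbb F|^e)$ points over the finite extensions $\mathbb F$, and at least $|\mathbb F|^e/2$ points over infinitely many of them.
- **(F4)** [19] A first-order statement about fields that holds in $\overline{\mathbb F}_p$ for all odd primes $p$ holds in $\mathbb C$.

## III. A Fundamental Lemma for Q-Learning

**Theorem 1.** Let $T^*=N+n(m+1)$.

(i) If $m\ge2$ and $T\ge T^*$, or if $m=1$ and $T\ge N+4n-2$, the non-universal sequences lie in the zero set of a nonzero polynomial with rational coefficients. In particular, almost every sequence is universal.

(ii) For every $m\ge1$ and $1\le T<T^*$, the non-universal sequences contain a nonempty open set.

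The pair $(A-BK_0,B)$ is controllable whenever $(A,B)$ is, and $(x,\eta)\mapsto(x,u)$ is invertible. We therefore set $K_0=0$ and $u=\eta$ throughout this section.

### A. Shifts of a Quadratic Form

The rank of $\Gamma_Q$ is deficient exactly when a nonzero quadratic form $H$ vanishes at all $z(t)$. By (3), $H$ is a form in the variables $w_i(a)$. Let $H_t$ be its shift by $t$. The equations

$$H_0=H_1=\dots=H_{T-1}=0\tag{4}$$

are posed in $D=n+mT$ variables.

These equations need not impose $T$ conditions. For $H=w_1(0)w_1(1)$, it suffices that every second sample of $w_1$ vanish. We show that such a loss occurs only when $H$ depends on a single scalar signal.

Over a field $\Bbbk$, identify the linear form $\sum f_{ia}w_i(a)$ with the polynomial vector $(\sum_a f_{ia}\sigma^a)_i$. The *signal rank* of $H$ is the dimension over $\Bbbk(\sigma)$ of the span of its partial derivatives.

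**Lemma 3.** If a complex quadratic form $H$ has signal rank at least two, the solution set of (4) has dimension at most $D-T$.

*Proof.* For fixed $n_1,\dots,n_m$ and $T$, this is a first-order statement. By (F4), it suffices to prove it over $\Bbbk=\overline{\mathbb F}_p$ with $p$ odd.

Write $H=\sum H^{ij}_{ab}w_i(a)w_j(b)$ with symmetric coefficients, and put

$$G_{ij}(\sigma,\tau)=\sum_{a,b}H^{ij}_{ab}\sigma^a\tau^b.$$

For any such polynomial matrix $G$ and any $\lambda\in\Bbbk^T$, define $G_\lambda$ as follows. Its entry in row $(i,a)$ and column $(j,b)$ is the coefficient of $\sigma^a\tau^b$ in $G_{ij}\sum_t\lambda_t(\sigma\tau)^t$. For the present $G$, this is the matrix of $\sum_t\lambda_tH_t$. We first prove

$$\dim\{\lambda:\operatorname{rank}G_\lambda\le\rho\}\le\rho/2\qquad\text{for all }\rho\ge0.\tag{5}$$

*Step 1: reduction to two rows and columns.* By hypothesis, the rows of $G$ have rank at least two over $\Bbbk(\sigma)$. By symmetry, the columns have rank at least two over $\Bbbk(\tau)$. We may add a $\Bbbk[\sigma]$-multiple of one row to another, or a $\Bbbk[\tau]$-multiple of one column to another. These operations preserve both ranks and $\operatorname{rank}G_\lambda$.

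Let $g_{ij}$ be the lexicographic leading term of $G_{ij}$, with $g_{ij}=0$ if $G_{ij}=0$. Suppose that $g$ has rank one, and choose two nonzero rows and two nonzero columns. If the ratio of the two rows of $g$ does not involve $\tau$, a row operation cancels all leading terms in one of them. If the ratio of the two columns does not involve $\sigma$, a column operation does the same.

Each such operation lowers some leading monomials and raises none, so the process stops. There is then a $2\times2$ submatrix for which either

- (a) $\det g\ne0$; or
- (b) $\det g=0$, all four entries are nonzero, the row ratio involves $\tau$, and the column ratio involves $\sigma$.

Passing to a submatrix cannot increase $\operatorname{rank}G_\lambda$. It is therefore enough to prove (5) for this submatrix, again called $G$.

*Step 2: degeneration.* Scaling the rows and columns of $G_\lambda$, or the variables $\lambda_t$, does not change the dimension in (5). Suppose the scalings are powers of $\varepsilon$ and the result is polynomial in $\varepsilon$. By (F2), setting $\varepsilon=0$ can only increase that dimension. Hence it suffices to reach, by such steps, a matrix of rank $2|\operatorname{supp}\lambda|$.

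Choose even positive weights $\alpha,\beta$ for $\sigma,\tau$ that reproduce the lexicographic order on the monomials of $G$ and their pairwise products. The substitution $(\sigma,\tau)\mapsto(\varepsilon^{-\alpha}\sigma,\varepsilon^{-\beta}\tau)$ in $G$ is an allowed scaling.

Suppose $g_{11}g_{22}$ and $g_{12}g_{21}$ have different monomials, or one of them is zero. Scale the rows and columns so that the two factors of the larger product have order zero in $\varepsilon$, and the other two entries have positive order. The limit is a diagonal or antidiagonal matrix of two nonzero terms. It gives rank $2|\operatorname{supp}\lambda|$.

Otherwise, all four leading terms can be scaled to order zero, and the limit is $g$. Multiplying rows by powers of $\sigma$ and columns by powers of $\tau$ only reindexes $g_\lambda$. In this way $g_\lambda$ becomes the direct sum, over $s\in\mathbb Z$, of blocks

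$$\begin{bmatrix}c_{11}\lambda_s&c_{12}\lambda_{s-a}\\ c_{21}\lambda_{s-b}&c_{22}\lambda_{s-a-b}\end{bmatrix}.$$

Here all $c_{ij}\neq0$, and $\lambda_t=0$ outside $0,\dots,T-1$. The integer $a$ is the exponent of $\sigma$ in $g_{12}/g_{11}$, and $b$ is the exponent of $\tau$ in $g_{21}/g_{11}$.

If $ab=0$, we are in case (a), so $\det(c_{ij})\ne0$. Each block is the product of $(c_{ij})$ and a diagonal matrix, in one order or the other. The total rank is $2|\operatorname{supp}\lambda|$.

If $ab\ne0$, replace $\lambda_t$ by $\varepsilon^{-abt^2}\lambda_t$. Since

$$s^2+(s-a-b)^2-(s-a)^2-(s-b)^2=2ab,$$

each block can be rescaled to tend to its diagonal. The rank is again $2|\operatorname{supp}\lambda|$. This proves (5).

*Step 3: counting.* Let $\mathbb F$ be a finite field containing the coefficients of $H$, and let $\psi$ be a nontrivial additive character. For a quadratic form $f$ of rank $\rho$ on $\mathbb F^D$, the Gauss sum $\sum_w\psi(f(w))$ has modulus $|\mathbb F|^{D-\rho/2}$ [20]. With the original $G$, the number of solutions of (4) is therefore

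$$|\mathbb F|^{-T}\sum_{\lambda}\sum_w\psi\Big(\sum_t\lambda_tH_t(w)\Big)\le|\mathbb F|^{D-T}\sum_\lambda|\mathbb F|^{-\operatorname{rank}(G_\lambda)/2}.$$

By (5) and (F3), the last sum is bounded independently of $\mathbb F$. A second use of (F3) completes the proof. $\square$

For forms in one signal, a weaker bound suffices. Put $N_k=(k+1)(k+2)/2$.

**Lemma 4.** Let $k\ge1$ and $T>N_k$. Consider the sequences $y\in\mathbb R^{T+k}$ for which some nonzero quadratic form vanishes at all $(y(t),\dots,y(t+k))$, $0\le t<T$. They form a set of codimension

$$c_k\ge(T-N_k+3)/2.\tag{6}$$

*Proof.* Call a nonzero complex form $h(y_0,\dots,y_k)$ *regular* if its $T$ shifts cut out a set of codimension $T$. A form containing the square of the last variable that occurs in it is regular. Indeed, each successive equation leaves at most two values for a new variable. In particular, all nonzero diagonal forms are regular.

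By (F2), the irregular forms are a closed subset of $\mathbb P^{N_k-1}$. This subset misses the $\mathbb P^k$ of diagonal forms, so its dimension is at most $N_k-k-2$.

Regular forms account for a set of sequences of codimension at least $T-N_k+1$. This is at least the right side of (6).

For an irregular real form $h$, let $\ell$ be its derivative in the last variable that occurs. Then $\ell$ is a nonzero linear form not involving $y_k$. Fix $J\subset\{0,\dots,T-1\}$. Consider all sequences annihilated by some irregular $h$ whose $\ell$ vanishes exactly at the times in $J$. Their codimension has two lower bounds.

- For fixed $h$, the equations at times outside $J$ have triangular, hence independent, gradients. Letting $h$ vary gives codimension at least $T-|J|-(N_k-k-2)$.
- For fixed $\ell$, its shifts by the times in $J$ are linearly independent. Letting $\ell$ vary in $\mathbb P^{k-1}$ gives codimension at least $|J|-(k-1)$.

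The average of these two bounds is (6), and there are finitely many sets $J$. $\square$

### B. Sufficiency of the Data Length

*Proof of Theorem 1(i).* A sequence with a universal initial segment is universal. We may therefore take $T=T^*$ if $m\ge2$, and $T=N+4n-2$ if $m=1$. In both cases $T\ge T^*$.

A non-universal $u$ belongs to a tuple $(A,B,[H],x(0),u)$ satisfying (4), where $(A,B)$ is controllable and $[H]$ is a nonzero real form up to scale. We split these tuples into two cases.

*Case 1: the real solutions of (4) for $(A,B,H)$ have dimension at most $D-T$.* By (F1), such tuples form a semialgebraic set of dimension at most

$$n^2+nm+(N-1)+(n+mT-T).$$

Changes of state coordinates preserve this set and fix $u$. They act freely on controllable pairs, so each nonempty fiber over $u$ has dimension at least $n^2$. The corresponding inputs have dimension at most $mT+T^*-1-T<mT$.

*Case 2: the solutions have larger dimension.* By Lemma 3, $H$ has signal rank one. Its partial derivatives are then polynomial multiples of one vector $b\in\mathbb R[\sigma]^m$ with coprime entries. Put

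$$y=b(\sigma)^\top w,\qquad k=\min_{i:\,b_i\ne0}(n_i-\deg b_i),\qquad j=n-k.$$

The multipliers have degree at most $k$, and $0\le k\le n$. A quadratic form is a function of its partial derivatives, so $H_t=h(y(t),\dots,y(t+k))$ for a nonzero quadratic form $h$.

By Lemma 1, $y(t),\dots,y(t+k-1)$ are functions of $x(t)$, whereas $y(t+k)$ depends on $u(t)$. Thus $y$ is an output of relative degree $k$. If $\chi$ is the characteristic polynomial of $A$, the Cayley–Hamilton theorem gives

$$\chi(\sigma)y(t)=\beta(\sigma)^\top u(t),\qquad0\le t<T-j,\tag{7}$$

where $\beta\ne0$ is a polynomial vector of degree $j$. Scale $y$ so that the coefficient vector of $\beta$ has unit norm.

There are $n$ parameters in $\chi$ and $m(j+1)-1$ in $\beta$. The sequence $y$ lies in a set of dimension $T+k-c_k$, where $c_0=T$. Given these, (7) imposes $T-j$ independent linear equations on $u$. The inputs of this kind therefore have dimension at most

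$$mT+2n+m(j+1)-1-c_k.$$

It remains to show that $c_k\ge2n+m(j+1)$.

For $k=0$, this follows from $T\ge T^*$ and $N\ge n+m$. For $k\ge1$, since $c_k$ is an integer, (6) reduces the claim to

$$\Delta:=T-N_k+4-4n-2m(j+1)\ge0.$$

We have $N-N_k=k(j+m-1)+(j+m-1)(j+m+2)/2$. If $m\ge2$, this gives

$$\Delta=k(j+2m-4)+\frac{j(j-5)}2+\frac{m(m-3)}2+3\ \ge\ \frac{j(j-3)}2+2>0.$$

If $m=1$, it gives $\Delta=kj+j(j-1)/2\ge0$.

The non-universal sequences thus have dimension less than $mT$. By (F1), they form a semialgebraic set defined over $\mathbb Q$, so a nonzero rational polynomial vanishes on them. $\square$

### C. Necessity of the Data Length

For a fixed input, regard $H(z(t))$ as a function of the $N+n^2+nm+n$ parameters $(H,A,B,x(0))$. Let $g_t$ be its differential.

**Lemma 5.** Let $(n,m)\ne(1,1)$, $T<T^*$ and $H^\circ=|x|^2-|u|^2$. There are a controllable plant and a trajectory with $H^\circ(z(t))=0$ for all $t$, along which $g_0,\dots,g_{T-1}$, evaluated at $H=H^\circ$, are linearly independent.

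*Proof.* Take $A=\mathrm{diag}(1,\dots,n)$ and $B=\varepsilon[\mathbf 1,0,\dots,0]$, with $\varepsilon\ne0$ and $\|A^{-1}B\|<1$. This pair is controllable. Consider the trajectories

$$u(t)=|x(t)|\,\omega(t),\qquad|\omega(t)|=1,$$

starting in $\mathcal X=\mathbb R^n\setminus\{0\}$, or in $\mathcal X=(0,\infty)$ if $n=1$. For each $\omega$, the state update is an analytic local diffeomorphism of $\mathcal X$ into itself. The input is held fixed when differentiating, so for a variation $\delta=(\delta H,\delta A,\delta B,\delta x(0))$,

$$\begin{aligned}g_t(\delta)&=\delta H(z(t))+2x(t)^\top\delta x(t),\\ \delta x(t+1)&=A\,\delta x(t)+\delta A\,x(t)+\delta B\,u(t).\end{aligned}\tag{8}$$

*Step 1: a generic rank exists.* Let $\varrho(T)$ be the largest rank of $g_0,\dots,g_{T-1}$ on these trajectories. For $m\ge2$, the variables $(x(0),\omega(0),\dots,\omega(T-1))$ range over a connected analytic manifold. The rank therefore equals $\varrho(T)$ almost everywhere.

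For $m=1$ and $n\ge2$, we need the same rank for all sign words. For each word, the minors are analytic in $(\varepsilon,x(0))$. At $\varepsilon=0$, the inputs are square roots of the polynomials $x(0)^\top A^{2t}x(0)$, which are squarefree and pairwise coprime over $\mathbb C$. Analytic continuation around the complex zero set of one polynomial flips that root and no other. Hence a minor vanishes identically in $(\varepsilon,x(0))$ for one word exactly when it does for all words. After excluding countably many $\varepsilon$, the rank is $\varrho(T)$ for every $T$, every word and almost every $x(0)$.

*Step 2: once the rank stalls, it stays constant.* Since $A$ is invertible, $\delta x(s)$ may replace $\delta x(0)$ as a coordinate. The shift of trajectories is a submersion. Hence $g_s,\dots,g_{s+T-1}$ also have rank $\varrho(T)$ almost everywhere.

Suppose $\varrho(T+1)=\varrho(T)$. Then, almost everywhere, each $g_{s+T}$ lies in the span of its $T$ predecessors. Thus $\varrho(T')=\varrho(T)$ for all $T'\ge T$.

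Fix an initial segment of length $T$ and rank $\varrho(T)$, and take $\delta$ in the kernel of $g_0,\dots,g_{T-1}$. Since $\varrho(T')$ is the maximal rank, $g_t(\delta)=0$ for all $t$ on *every* continuation of this segment.

*Step 3: the kernel has dimension at most $n^2+1$.* The vector $\xi=\mathrm{col}(x,\delta x)$ obeys

$$\xi(t+1)=\mathcal A\xi(t)+\mathcal Bu(t),\qquad\mathcal A=\begin{bmatrix}A&0\\ \delta A&A\end{bmatrix},\quad\mathcal B=\begin{bmatrix}B\\ \delta B\end{bmatrix}.$$

Let $\mathcal S$ be the set of all $\xi(t)$, $t\ge T$, over all continuations, and let $\mathcal L$ be its span. Both $u$ and $-u$ are admissible, in every direction. Therefore $\operatorname{im}\mathcal B\subset\mathcal L$ and $\mathcal A\mathcal L=\mathcal L$. So $\mathcal L$ contains the reachable space $\mathcal C$ of $(\mathcal A,\mathcal B)$, which projects onto the whole $x$-space.

By (8), $\delta H(x,u)+2x^\top\delta x=0$ whenever $\xi\in\mathcal S$ and $|u|=|x|$. The part odd in $u$ shows that $\delta H$ has no $xu$ terms. The even part shows that its $uu$ block is a multiple of the identity. Thus $\delta H=cH^\circ+x^\top Mx$ with $M$ symmetric, and

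$$f(\xi)=x^\top Mx+2x^\top\delta x$$

vanishes on $\mathcal S$.

From $f(\mathcal A\xi\pm\mathcal Bu)=0$ and $\mathcal A\mathcal L=\mathcal L$, we get $f(\mathcal L,\operatorname{im}\mathcal B)=0$. It follows that $f\circ\mathcal A$ also vanishes on $\mathcal S$. Repeating the argument gives $f(\mathcal L,\mathcal A^i\operatorname{im}\mathcal B)=0$ for all $i$, that is, $f(\mathcal L,\mathcal C)=0$.

If $\mathrm{col}(0,e)\in\mathcal L$, pairing it with $\mathcal C$ gives $x^\top e=0$ for all $x$, so $e=0$. Hence $\mathcal L=\mathcal C=\{\mathrm{col}(x,Sx)\}$ for some matrix $S$. Invariance of $\mathcal L$, the inclusion $\operatorname{im}\mathcal B\subset\mathcal L$ and $f|_{\mathcal L}=0$ give

$$\delta A=SA-AS,\qquad\delta B=SB,\qquad M=-S-S^\top.$$

Running (8) backward from time $T$ gives $\delta x(0)=Sx(0)$. So $\delta$ is determined linearly by $(c,S)$.

Consequently, the rank can stall only after reaching $N+n^2+nm+n-(n^2+1)=T^*-1$. Thus $\varrho(T)=T$ for $T<T^*$. $\square$

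*Proof of Theorem 1(ii).* Let $(n,m)\neq(1,1)$. By Lemma 5 and the implicit function theorem, the equations $H(z(t))=0$, $t<T$, can be solved for every input near the one in the lemma. The solutions have $H\ne0$ and $(A,B)$ controllable, so these inputs are not universal.

Let $n=m=1$, so that $T^*=5$. Take four nonzero inputs with distinct ratios $\rho_t=u(t)/u(t-1)$. Set

$$k_1=\frac{\rho_1(\rho_1-\rho_3)}{\rho_1-\rho_2},\quad k_2=\frac{k_1\rho_2}{\rho_1},\quad A=\rho_1-k_1,\quad B=1,\quad x(0)=\frac{u(0)}{k_1}.$$

Then $u=k_1x$ at times $0,1$ and $u=k_2x$ at times $2,3$. The form $(u-k_1x)(u-k_2x)$ vanishes on the data. $\square$

**Remark 1.** Theorem 1(i) gives an explicit bounded probing signal. Let $p_1,p_2,\dots$ be the primes and put $\eta_i(t)=\sin\sqrt{p_{mt+i}}$. These numbers are algebraically independent by the Lindemann–Weierstrass theorem [21]. This one signal is therefore universal for every order $n$, at the length stated in Theorem 1(i). For a fixed $n$, so is every sufficiently accurate rounding of it.

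**Remark 2.** In [5], covering all plants costs $nm$ samples beyond the number of regressors. For Q-learning with $m\ge2$ and generic probing, it costs $nm+n$. Theorem 1(ii) does not exclude specially designed shorter sequences.

## IV. Rank Conditions for a Given Follower

We now fix the plant and include the leader.

**Assumption 2.** The matrix $E$ is nonsingular.

Define

$$q=\dim\operatorname{span}\{v(t)\}_{t\ge0},\qquad r=\dim\operatorname{span}\{\mathrm{vecv}(v(t))\}_{t\ge0}.$$

Both are Krylov sequences of invertible maps. Hence any $q$ consecutive $v(t)$ are independent, as are any $r$ consecutive $\mathrm{vecv}(v(t))$. In this section, $v$ and $\mathrm{vecv}(v)$ are expressed in bases of these spans, which does not change any rank.

### A. Random Probing

**Lemma 6.** Under Assumptions 1 and 2, the following trajectories exist, starting from $x=0$ at any time:

(i) one of length $N$ that returns to $x=0$, on which the $\mathrm{vecv}(z(t))$ are independent;

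(ii) one of length $dq$, on which the $z(t)\otimes v(t)$ are independent.

*Proof.* We use the coordinates (3).

(i) Form a directed graph whose vertices are the 0–1 states with at most two ones. Its edges are the 0–1 windows with at most two ones, each joining its current state to its next state.

An outgoing edge appends $m$ new entries to a state, and an incoming edge prepends $m$ old ones. The same weight limit applies to both, so in-degree equals out-degree. Appending zeros leads from every vertex to $0$.

After deleting the zero loop, the graph therefore has an Euler tour from $0$. The tour visits each window $e_i$ and $e_i+e_j$, $i<j$, exactly once. There are $N$ such windows, and a quadratic form vanishing on all of them is zero.

(ii) Treat the signals $w_i$ in turn, allotting $(n_i+1)q$ steps to $w_i$ and keeping its window zero beforehand. The data matrix is then block triangular.

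In the local time of block $i$, put $w_i(s)=0$ for $s<n_i$ and $w_i(s)=\varepsilon^{s^2}$ for $s\ge n_i$. The diagonal block has rows $[w_i(t+a)v(t)^\top]_{a=0}^{n_i}$. Its Laplace expansion runs over the maps $t\mapsto a(t)$ that take each value $q$ times. Each nonzero term has order $\sum_t(t+a(t))^2$ in $\varepsilon$.

This sum is uniquely minimized by the nonincreasing map $a(t)=n_i-\lfloor t/q\rfloor$. For that map, $t+a(t)\ge n_i$. Its coefficient is, up to sign, a product of determinants of $q$ consecutive $v(t)$, and so is nonzero. The block is thus nonsingular for small $\varepsilon>0$. $\square$

**Theorem 2.** Under Assumptions 1 and 2, fix any $K_0$, $x(0)$, $v(0)$ and $T$. For almost every $\eta$,

$$\begin{aligned}\operatorname{rank}\Gamma_Q&=\min\{T,N\},\\ \operatorname{rank}\Gamma_R&=\min\{T,dq+r\},\\ \operatorname{rank}\Gamma&=\min\{T,N+dq+r\}.\end{aligned}\tag{9}$$

No input gives larger ranks. If the entries of $\eta$ are independent and uniform on $L$ levels, each equality fails with probability at most $2T/L$.

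*Proof.* The upper bounds count rows and columns. For equality, it suffices to treat the length at which the matrix is square, and to show that its determinant is a nonzero polynomial in $\eta$.

The determinant is homogeneous in $(x(0),\eta)$. If it is a nonzero polynomial for $x(0)=0$, that polynomial is its top-degree part in $\eta$ for every $x(0)$. So let $x(0)=0$. Every trajectory from rest is produced by some $\eta$.

For $\Gamma_Q$, use Lemma 6(i). For $\Gamma_R$, stay at rest for $r$ steps and then use Lemma 6(ii), which gives a nonsingular block triangular matrix.

For $\Gamma$, stay at rest for $r$ steps, follow the trajectory of Lemma 6(i) multiplied by $s$, and then follow that of Lemma 6(ii). Up to sign, the coefficient of $s^{2N}$ in the determinant is the product of the three nonzero block determinants.

The last claim is the Schwartz–Zippel bound [22] for a nonzero minor, whose degree is at most $2T$. $\square$

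**Remark 3.** Theorem 2 proves the comparison of data lengths asserted in [1], and makes it exact for random probing. The two matrices of its Algorithm 2 reach their maximal ranks after $\max\{N,dq+r\}$ samples. The matrix of its Algorithm 1 does so after $N+dq+r$ samples. Neither number depends on the initial gain.

### B. Sinusoidal Probing

Let $\eta(t)=\sum_{j=1}^s\operatorname{Re}(a_je^{\mathrm i\theta_jt})$, with $a_j\in\mathbb C^m$ and $\theta_j\in(0,\pi)$.

**Theorem 3.** Under Assumptions 1 and 2, fix $K_0$.

(i) Let $s\ge\lfloor d/2\rfloor+1$, $p=2s+n+n_v$ and $T\ge p(p+1)/2$. For almost all frequencies and amplitudes, $\operatorname{rank}\Gamma=N+dq+r$ for every $x(0)$. In particular, $\operatorname{rank}\Gamma_Q=N$.

(ii) Let $d\ge3$ and $s\le\lfloor d/2\rfloor$, and suppose no $e^{\mathrm i\theta_j}$ is an eigenvalue of $A-BK_0$. Then some $x(0)$ gives $\operatorname{rank}\Gamma_Q<N$ for all $T$.

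*Proof.* Put $\lambda_{\pm j}=e^{\pm\mathrm i\theta_j}$. If these are not eigenvalues of $A-BK_0$, then

$$\mathrm{col}(z(t),v(t))=\sum_{1\le|j|\le s}c_j\lambda_j^t+f(t),$$

where $c_j\in\mathbb C^d\times\{0\}$ and $f$ is a free response of the plant and leader.

(i) Almost all frequencies have the following property. No nontrivial product of integer powers of $\lambda_1,\dots,\lambda_s$ lies in the group generated by the nonzero eigenvalues of $A-BK_0$ and $E$. Fix such frequencies.

In the coordinates (3), $c_j$ has the blocks $\alpha_{ji}(1,\lambda_j,\dots,\lambda_j^{n_i})$. The vector $\alpha_j\in\mathbb C^m$ is an invertible linear function of $a_j$, where $a_{-j}=\bar a_j$. Treat $a_j$ and $\bar a_j$ as independent variables. Any $d$ of the $c_j$ can then be made into a block diagonal Vandermonde matrix. Their determinant is thus a nonzero polynomial. So, for almost all amplitudes, any $d$ of the $c_j$ span $\mathbb C^d\times\{0\}$.

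Let a quadratic form $F$ vanish on the first $T$ samples. The data come from an autonomous system of order $p$. By the Cayley–Hamilton theorem for its symmetric square, $F$ vanishes on all samples. Separating exponentials gives

$$F(c_j,c_k)=0\quad(k\ne-j),\qquad F(c_j,f(t))=0\quad(t\ge n).$$

Since $2s-1\ge d$, the vectors $c_k$ with $k\neq-j$, together with the $f(t)$, span $\mathbb C^d\times\mathbb C^q$. Thus $F(c_j,\cdot)=0$ for all $j$, and $F$ depends on $v$ alone. This gives the stated rank.

(ii) Choose $x(0)$ so that the plant has no transient. Then $\mathrm{vecv}(z(t))$ is a combination of the sequences $(\lambda_j\lambda_k)^t$. Since $\lambda_j\lambda_{-j}=1$, there are at most $2s^2+1\le d^2/2+1<N$ of them. $\square$

## V. Consequences for Data-Driven COOT

### A. Leaders That Exclude Full Rank

By Theorem 2, under Assumptions 1 and 2, the matrices $\Gamma_R$ and $\Gamma$ of (2) can attain full column rank exactly when $r=n_v(n_v+1)/2$. This equality forces $q=n_v$.

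**Theorem 4.** Under Assumption 2, let the minimal polynomial of $v(0)$ under $E$ have distinct roots $\mu_i$ with multiplicities $k_i$. Then

$$r=\sum_{\mu}\max\{k_i+k_j-1:\mu_i\mu_j=\mu\},\tag{10}$$

where $\mu$ runs over the distinct products $\mu_i\mu_j$.

Moreover, suppose $E$, singular or not, has at least three eigenvalues on the unit circle, counted with multiplicity. Then $\Gamma_R$ and $\Gamma$ in (2) are column-rank deficient for every plant, input, initial condition and data length.

*Proof.* The components of $v$ span the sequences $t^a\mu_i^t$, $a<k_i$. Their products span the sequences $t^a(\mu_i\mu_j)^t$, $a<k_i+k_j-1$. This proves (10).

Compare (10) with

$$\frac{q(q+1)}2=\sum_i\frac{k_i(k_i+1)}2+\sum_{i<j}k_ik_j.$$

It follows that $r=n_v(n_v+1)/2$ requires $q=n_v$, distinct products $\mu_i\mu_j$ for $i\le j$, all $k_i\le2$, and at most one $k_i=2$.

Full column rank would give the same property for the spectral component of $v$ belonging to the unit circle. There, each real eigenvalue and each conjugate pair yields the product $1$. So there is either one real eigenvalue of multiplicity at most two, or one simple conjugate pair. That component has dimension at most two. $\square$

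**Remark 4.** In [1], the matrices are built from an observer state $\zeta$, whose transient can produce full rank formally. In the situation of Theorem 4, take a nonzero quadratic form that vanishes on $v$. If $\zeta-v$ decays exponentially and $v$ grows at most polynomially, this form decays exponentially along $\zeta$. The smallest singular value of the data collected from time $t_0$ is then exponentially small in $t_0$, however long the record is.

### B. Learning Without Full Rank

Let $\tilde x=x-Xv$, so that $\tilde x(t+1)=A\tilde x(t)+Bu(t)+\pi v(t)$ with $\pi=AX-XE$. For a gain $K$ and a scaling coefficient $\gamma>0$, Algorithm 1 of [1] solves

$$\begin{aligned}&\tilde x(t+1)^\top P\tilde x(t+1)-\gamma^{-2}\tilde x^\top P\tilde x-2\tilde x^\top L_1(u+K\tilde x)-u^\top L_2u+\tilde x^\top K^\top L_2K\tilde x\\&\qquad-2\tilde x^\top L_3v-2u^\top L_4v-v^\top L_5v=-\gamma^{-2}\tilde x^\top(Q+K^\top RK)\tilde x\end{aligned}\tag{11}$$

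for $P,L_1,\dots,L_5$, with $P,L_2,L_5$ symmetric. Here $Q,R$ are the cost weights, and unmarked signals are taken at time $t$. The block $L_5$ is not used afterward.

**Theorem 5.** Let Assumptions 1 and 2 hold, with $q=n_v$ and $T\ge N+dn_v+r$. Fix $K_0$ and $x(0)$. For almost every $\eta$, the following holds for all $X$, $K$ and $\gamma$ with $\gamma(A-BK)$ Schur. Equations (11) are solvable, and every solution satisfies

$$P=\gamma^2(A-BK)^\top P(A-BK)+Q+K^\top RK,$$

$$L_1=A^\top PB,\qquad L_2=B^\top PB,\qquad L_3=A^\top P\pi,\qquad L_4=B^\top P\pi.$$

*Proof.* Substitution shows that these matrices, with $L_5=\pi^\top P\pi$, solve (11).

By (9), the quadratic forms in $(x,u,v)$ that vanish on the data form a space of dimension $n_v(n_v+1)/2-r$. The forms in $v$ alone that vanish on the leader trajectory already have this dimension, so there are no others.

For the difference of two solutions, the left side of (11) is therefore a form in $v$ alone. Setting $v=0$ and $u=-K\tilde x$ gives $P=\gamma^2(A-BK)^\top P(A-BK)$, so $P=0$. The $uu$, $\tilde xu$, $\tilde xv$ and $uv$ terms then give $L_2=0$, $L_1=0$, $L_3=0$ and $L_4=0$. $\square$

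**Remark 5.** Replacing the inverse in [1] by a pseudoinverse thus reproduces the model-based iterates, including for nonsingular leaders covered by the second part of Theorem 4, as long as $q=n_v$. The same dimension count applies to the second regression of its Algorithm 2, which determines $L_3$ and $L_4$ once $T\ge dn_v+r$.

## VI. Examples

The following calculations are exact.

*The setting of [1].* Here $n=2$, $m=1$, and $E$ is a rotation by $0.3$. Thus $N=6$, $q=2$ and $r=3$. Theorem 2 gives 15 samples for Algorithm 1 and 9 for Algorithm 2, and Theorem 3 gives two sinusoids. These numbers agree with the values of $t_f-t_0$ and the number of sinusoids reported there.

The first follower has $A=\begin{bmatrix}0&1\\-1&-0.2\end{bmatrix}$ and $B=\begin{bmatrix}0\\1\end{bmatrix}$. An Euler tour is $w=(0,0,1,1,0,1,0,0)$. It is produced from rest by $u=(1,\,1.2,\,1.2,\,2,\,0.2,\,1)$ and gives $\operatorname{rank}\Gamma_Q=6$.

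*A leader with an offset.* Add a constant mode, so that $E$ has the eigenvalues $1$ and $e^{\pm0.3\mathrm i}$, all excited. Their products take five values, so $r=5$. Algorithm 1 of [1] asks for rank 21, but no input gives more than 20. By Theorem 5, twenty random samples almost surely determine all the matrices that it uses.

*A multi-input plant.* For $n=4$ and $m=2$, a given controllable plant needs 21 random samples. A random sequence of length 33 almost surely works for all controllable plants at once, and this statement is false for length 32.

## VII. Conclusion

For controllable plants with at least two inputs, generic probing sequences satisfy the Q-learning rank condition universally from length $N+n(m+1)$, and not earlier. For a given controllable follower and a nonsingular leader matrix, the ranks arising in COOT were computed exactly. When the leader trajectory spans its state space, the rank deficiency forced by the leader does not affect the learned quantities.

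The results concern exact rank and do not bound conditioning under noise. For one input and $n\ge2$, the exact threshold between $N+2n$ and $N+4n-2$ remains open.
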